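# When one imputation model is enough: transfer regression for completely missing covariates with independent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate that a cohort never recorded can be borrowed from a related study if its conditional law, given the outcome and the shared covariates, is the same in both. The doubly robust estimator of Zhao and Wang (2026) for this problem needs a correct density ratio model, or correct models for both the first and the second conditional moment of the missing covariates. We ask whether the second-moment model can be dropped.

Suppose that the target follows a linear model whose error is independent of the covariates and has an unknown smooth positive density, and that overlap and exponential moment conditions hold. We construct an estimator with no second-moment model that is doubly robust whenever the missing covariate is scalar, the imputation model is linear, or the error is normal. At each fixed law, it is $n^{1/2}$-consistent and asymptotically normal if either the density ratio model or the first-moment model is correct. Independence cannot be weakened to finitely many constant conditional error moments: no estimator then has a guaranteed rate of convergence, even if the first conditional moment is known.

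## 1 Introduction

Biobanks and health surveys seldom measure the same variables. A survey may record body mass index $Y$ and lifestyle variables $Z$ but lack a polygenic score $X$, which a biobank records together with $(Y,Z)$. The regression of $Y$ on $(X,Z)$ in the survey population must then be estimated without observing $X$ in that population.

Zhao and Wang (2026) do this under *sub-population shift*, which keeps the law of $X$ given $(Y,Z)$ fixed across populations. Because $X$ enters the normal equations quadratically, they impute both $E(X\mid Y,Z)$ and $E(XX^\top\mid Y,Z)$. They identify this as a main difference from transfer learning with missing outcomes, where one imputation model suffices. If the density ratio model is wrong, an error in the conditional variance alone can make their estimator inconsistent. It is therefore natural to ask whether the second moment has to be modelled at all.

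General theory does not answer this question. Augmented weighting imputes the conditional mean of a full-data estimating function (Robins et al., 1994; Chen et al., 2008), and for least squares this contains the second moment. Zhao and Deng (2026) carry doubly robust transfer over to generalised linear regression. A conditional mean can suffice for conditional odds ratios (Tchetgen Tchetgen et al., 2010; Tan, 2019), but the odds ratio of a normal linear model determines the slope only up to the error variance. First moments also suffice when the shared covariates supply instruments, through a nonlinear or heteroscedastic first stage (Evans et al., 2021; Lewbel, 2012). This requires a rank condition, and we show that with independent errors it always fails under a correct linear imputation model.

We obtain three results.

1. **A construction for unknown error laws.** Under independent errors and the regularity conditions of Section 3, we give an estimator that is doubly robust in the density ratio and the first moment alone. It covers a scalar $X$ with a general imputation model, and a vector $X$ with a linear imputation model or normal errors. No instrument rank condition is assumed. For scalar $X$, either $Z$ yields an instrument, or the required second moment depends on $(Y,Z)$ only through one residual.

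2. **A closed form for normal errors.** A rank-one correction of the Zhao–Wang estimator removes the second-moment model in any dimension. When its two nuisance models are correct, the slope estimator has the variance that theirs has with three correct models.

3. **An impossibility result.** If independence is replaced by constancy of the first $k$ conditional error moments, for any finite $k$, convergence can be arbitrarily slow. This holds even when the first moment and the target law of $(Y,Z)$ are known.

Section 2 develops the estimator and Section 3 states its properties. Section 4 works through an example, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem statement

Let $X\in\mathbb R^p$, let $Z\in\mathbb R^q$ include an intercept, and write $V=(Y,Z)$. We observe two independent random samples: $n$ copies of $(X,V)$ from the source $P_1$, and $N$ copies of $V$ from the target $P_0$. Expectations are $E_1,E_0$, and sample averages are $\widehat E_1,\widehat E_0$. Sub-population shift with overlap means that
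$$dP_0=w(V)\,dP_1,\qquad 0<w\le C .\tag{1}$$
Thus $\mu_1(V)=E(X\mid V)$ and $\Sigma(V)=\operatorname{Var}(X\mid V)$ are common to both populations.

In the target, we assume the classical linear model
$$Y=X^\top\beta_0+Z^\top\theta_0+\epsilon,\qquad \epsilon\perp (X,Z),\qquad E_0\epsilon=0,\quad E_0\epsilon^2=\sigma^2 .\tag{2}$$
This is stronger than the working model of Zhao and Wang. No linear model is assumed in the source.

Let $U=X-\Gamma Z$ and $R=Y-Z^\top\delta$ be the residuals from the target linear projections on $Z$. Then
$$R=U^\top\beta_0+\epsilon,\qquad \theta_0=\delta-\Gamma^\top\beta_0 .$$

We use fitted models $\widehat\omega=\omega(V;\widehat\eta)$ for $w$ and $\widehat m_1=m_1(V;\widehat\gamma)$ for $\mu_1$. For a function $h(X,V)$, define
$$\widehat D h=\widehat E_1\big[\widehat\omega\{h(X,V)-h(\widehat m_1,V)\}\big]+\widehat E_0\,h(\widehat m_1,V).$$
If $h$ is affine in $X$, this is the usual doubly robust estimator of $E_0h$.

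Let $\widehat\delta$ be the target least squares coefficient and let $\widehat\Gamma=\widehat D(XZ^\top)\{\widehat E_0(ZZ^\top)\}^{-1}$. Write $\widehat R$ and $\widehat U$ for the fitted residuals. In the formula $\beta_0=\{E_0(UU^\top)\}^{-1}E_0(UR)$, only the matrix $E_0(UU^\top)$ requires more than first moments.

### 2.2 Three preliminary methods

Each of the following methods works on part of the model. The propositions assume (1), (2) and Assumption 1 of Section 3.

**Instruments built from $Z$.** Put $\chi_{s,t}=\exp(isR+it^\top Z)$. For a random variable or vector $A$, let
$$C_A(s,t)=E_0(A\chi_{s,t})\,E_0(\chi_{s,0})-E_0(A\chi_{s,0})\,E_0(\chi_{s,t}),$$
and define the subspace $\mathcal N=\{a\in\mathbb R^p:a^\top C_U\equiv0\}$.

Fix $L\ge p$ points $(s_l,t_l)$. Stack the real and imaginary parts of $C_U(s_l,t_l)^\top$ into $B\in\mathbb R^{2L\times p}$, and those of $C_R(s_l,t_l)$ into $b\in\mathbb R^{2L}$.

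**Proposition 1.**

*(a) $C_R=\beta_0^\top C_U$, and hence $b=B\beta_0$.*

*(b) $\beta_0\in\mathcal N$ if and only if $R\perp Z$ in the target.*

*(c) For Lebesgue-almost every choice of the points, $\ker B=\mathcal N$.*

We draw the points once from a density and hold them fixed, so that (c) applies with probability one. Replacing $E_0,U,R$ by $\widehat D,\widehat U,\widehat R$ gives estimators $\widehat B$ and $\widehat b$. These involve only first moments of $X$, and the equation $b=B\beta_0$ determines $\beta_0$ modulo $\mathcal N$.

Part (a) is a characteristic function version of the instruments of Lewbel (2012), in the style of Kotlarski (1967). The use of random points follows Bierens (1990).

**Stratification on the residual.** Let $g(r)=E_0(U\epsilon\mid R=r)$. The next result treats the directions that the instruments miss.

**Proposition 2.**

*(a) If $R\perp Z$ in the target, then $E(a^\top U\epsilon\mid Y,Z)=a^\top g(R)$ for every $a\in\mathcal N$.*

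*(b) If $\mu_1$ is linear in $(Y,Z)$, then $R\perp Z$ in the target and $\mathcal N=\mathbb R^p$.*

In the situation of (a), it is enough to balance the scalar $R$ between the samples, whatever the dimension of $Z$. Sort the source values of $\widehat R$ into $J=\lfloor n^{2/3}\rfloor$ consecutive groups whose sizes differ by at most one. Cut the real line at the largest value of each group but the last, obtaining right-closed intervals $I_1,\dots,I_{J-1}$ and a final interval $I_J$. A source observation with $\widehat R\in I_j$ receives the weight
$$W=\widehat E_0 1(\widehat R\in I_j)\big/\widehat E_1 1(\widehat R\in I_j).$$
The residual plays the role of a prognostic score (Hansen, 2008). As in matching on one variable (Abadie and Imbens, 2006), the smoothing bias is negligible.

**A derivative correction.** For normal errors, the first moment determines the part of the second moment that enters the normal equations. The identity is classical (Hatsell and Nolte, 1971; see also Efron, 2011).

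**Proposition 3.** *If $\epsilon$ is normal, then $\Sigma(V)\beta_0=\sigma^2\,\partial_y\mu_1(V)$.*

Define
$$\widehat G=\widehat D(\widehat U\widehat U^\top),\quad \widehat c=\widehat D(\widehat U\widehat R),\quad \widehat v=\widehat E_0\widehat R^2,\quad \widehat d=\widehat E_0(\partial_y\widehat m_1)-\widehat E_1(\widehat\omega\,\partial_y\widehat m_1).$$
Proposition 3 suggests the equation $\widehat c-\widehat G\beta-\sigma^2\widehat d=0$. Since $\sigma^2=E_0R^2-E_0(UR)^\top\beta_0$, the variance can be eliminated and the equation stays linear. Its solution is
$$\widetilde\beta=(\widehat G-\widehat d\,\widehat c^\top)^{-1}(\widehat c-\widehat v\,\widehat d).\tag{3}$$

### 2.3 The proposed doubly robust method

We use the instruments in the directions where they are informative and one of the other two methods in the remaining directions. Let $\widehat\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\widehat B^\top\widehat B$ with eigenvalues at most $n^{-1/2}$. Set
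$$\widehat Q(\beta)=\begin{cases}\widehat E_1\{W\widehat U(\widehat R-\widehat U^\top\beta)\},&\|\widehat b\|^2\le n^{-1/2},\\ \widetilde\beta-\beta,&\text{otherwise.}\end{cases}$$
The estimator $\widehat\beta$ solves the linear system
$$(I-\widehat\Pi)\widehat B^\top(\widehat b-\widehat B\beta)+\widehat\Pi\,\widehat Q(\beta)=0,\tag{4}$$
and $\widehat\theta=\widehat\delta-\widehat\Gamma^\top\widehat\beta$. A Moore–Penrose inverse is used whenever a sample matrix is singular.

When $p=1$, the first two methods cover every law. If $R$ depends on $Z$ in any way, Proposition 1 gives $\mathcal N=\{0\}$, so the instruments determine the slope. Otherwise Proposition 2 applies.

### 2.4 Comparison with the two-moment method

With a constant working variance and weights that average to one, the Zhao–Wang slope estimator is $\widehat G^{-1}\widehat c$. Equation (3) is a rank-one correction of it. Table 1 compares the requirements.

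**Table 1.** Requirements of the two methods, apart from regularity conditions.

| | Zhao and Wang (2026) | Proposed method |
|---|---|---|
| Target model | Linear projection | Linear, independent errors |
| Imputed moments | First and second | First |
| Sufficient if $\omega$ is wrong | Both imputation models correct | $m_1$ correct, with scalar $X$, linear $m_1$ or normal errors |
| Slope attains the Zhao–Wang bound | Three models correct | Two models correct and normal errors, using (3) |

## 3 Theoretical properties

The dimensions $p,q$ and the laws $P_0,P_1$ are fixed, and $n/(n+N)\to\rho\in(0,1)$. We call $\widehat a$ *asymptotically linear* for $a$ if
$$\widehat a=a+\widehat E_1\phi_1+\widehat E_0\phi_0+o_p(n^{-1/2})$$
for centred, square-integrable functions $\phi_1,\phi_0$. This implies that $n^{1/2}(\widehat a-a)$ has a centred normal limit.

**Assumption 1 (Regularity conditions).**

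(i) The target second-moment matrix of $(X,Z)$ is nonsingular, and $\|(X,Y,Z)\|$ has a finite exponential moment in both populations.

(ii) The error has a bounded positive density $f$, and $\log f$ has a continuous derivative of at most polynomial growth.

**Assumption 2 (Estimation of the nuisance models).** The pair $(\widehat\eta,\widehat\gamma)$ is asymptotically linear for some $(\bar\eta,\bar\gamma)$. On a neighbourhood of this limit, $\omega>0$, $m_1$ and $\partial_ym_1$ exist and are continuously differentiable in the parameters. On that neighbourhood:

- $m_1$, $\partial_ym_1$ and their parameter gradients are bounded by a fixed polynomial in $\|V\|$;
- $\omega+\|\nabla_\eta\omega\|$ is bounded by a fixed function in $L^4(P_1)$.

Write $\bar\omega=\omega(\cdot;\bar\eta)$ and $\bar m_1=m_1(\cdot;\bar\gamma)$.

**Assumption 3 (Specification of the nuisance models).** Either (i) $\bar\omega=w$, or (ii) $\bar m_1=\mu_1$ and at least one of the following holds:

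- (a) $p=1$;
- (b) $\mu_1$ is linear in $(Y,Z)$;
- (c) $\epsilon$ is normal;
- (d) $\mathcal N=\{0\}$, or $R\perp Z$ in the target.

No smoothness is assumed for $w$, or for the dependence of $\Sigma$ on $z$. The analyst need not know which alternative in Assumption 3 holds.

**Theorem 1 (Double robustness with one imputation model).** *Under (1), (2) and Assumptions 1–3, $(\widehat\beta,\widehat\theta)$ is asymptotically linear for $(\beta_0,\theta_0)$. In particular, it is $n^{1/2}$-consistent and asymptotically normal.*

For a scalar covariate, the two nuisance functions may also be fitted nonparametrically.

**Corollary 1.** *Let $p=1$, and assume (1), (2) and Assumption 1. Suppose that $\widehat\omega$ and $\widehat m_1$ are fitted on separate data, that their $L^4(P_1)$ errors are $o_p(1)$, and that the product of these errors is $o_p(n^{-1/2})$. Then the conclusion of Theorem 1 holds, with $\widetilde\beta$ defined arbitrarily.*

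When errors are known to be normal, (3) can be used on its own, with no thresholds or strata.

**Theorem 2 (The derivative correction).** *Assume (1), (2) and Assumptions 1–2. The estimator $\widetilde\beta$ is asymptotically linear for $\beta_0$ if $\bar\omega=w$, or if $\bar m_1=\mu_1$ and $\epsilon$ is normal. If both models are correct and $\epsilon$ is normal, then*
$$\widetilde\beta-\beta_0=G_0^{-1}\big[\widehat E_1\{w(U\epsilon-\psi)\}+\widehat E_0\psi\big]+o_p(n^{-1/2}),\tag{5}$$
*where $G_0=E_0(UU^\top)$ and $\psi=E(U\epsilon\mid V)$.*

The covariance given by (5) is the $\beta$-block of the efficiency bound in Theorem 4 of Zhao and Wang (2026). That bound refers to their larger model, which does not assume (2).

Our last result shows that the independence in (2) cannot be replaced by any finite number of constant conditional moments.

**Theorem 3 (Finitely many moment conditions do not suffice).** *For every $k\ge1$ there is a class of pairs $(P_0,P_1)$, with $p=1$ and $q=2$, that has the following properties.*

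*(a) Condition (1) holds with $1/2\le w\le2$, and Assumption 1(i) holds.*

*(b) The function $\mu_1$ and the target law of $(Y,Z)$ are the same throughout the class.*

*(c) For $\epsilon=Y-\beta_0X$, the moments $E_0(\epsilon^j\mid X,Z)$, $1\le j\le k$, are constant and equal those of a centred normal law.*

*(d) The conditional densities of $\epsilon$ given $(X,Z)$ satisfy Assumption 1(ii) uniformly.*

*(e) For every sequence of estimators $\beta_n^*$, every sequence of target sample sizes and every $a_n\downarrow0$, some fixed member of the class satisfies*
$$\limsup_{n\to\infty}\Pr(|\beta_n^*-\beta_0|>a_n)\ge1/2 .$$

*If (d) is omitted, $\mu_1$ can be taken to be linear.*

The case $k=1$ lies within the working model of Zhao and Wang, and $k=2$ adds homoscedasticity. In those models, no estimator has the robustness of Theorem 1. Both theorems concern fixed laws, so they use the same notion of convergence.

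## 4 An exactly solvable example

Let $B_1,B_2$ be uniform signs and $G_1,G_2$ standard normal variables, all independent. For $a>0$, take an intercept-only $Z$ and
$$X=aB_1+G_1,\qquad \epsilon=aB_2+G_2,\qquad Y=X+\epsilon,$$
so that $\beta_0=1$. By exchangeability, $\mu_1=Y/2$, and linear imputation is correct. The conditional variance is
$$\Sigma(Y)=\tfrac14E\{(X-\epsilon)^2\mid Y\}=\tfrac12+a^2\pi(Y),\qquad \pi(y)=\{1+e^{-a^2}\cosh(ay)\}^{-1},$$
where $\pi(Y)=\Pr(B_1\ne B_2\mid Y)$.

Suppose that the source oversamples extreme outcomes, with $1/w(y)\propto1+2\cdot1(|y|>a)$. Both populations are symmetric, so the mean-matching exponential density ratio of Zhao and Wang converges to $1$. With linear imputation and a constant working variance, their estimator converges to
$$\frac{1+a^2}{1+a^2\{1/2+E_1\pi(Y)\}} .$$
This exceeds $1$, because $E_1\pi(Y)<E_0\pi(Y)=1/2$. As $a\to\infty$, $E_1\pi(Y)\to1/4$ and the limit tends to $4/3$.

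With the same two fitted models, estimator (4) converges to $1$ at rate $n^{-1/2}$, by Theorem 1. Here $B=0$ and $\widehat d=0$, so the bias is removed entirely by stratification.

## 5 Conclusion and discussion

For a scalar missing covariate, whether the second moment must be modelled depends on the assumption made about the error. Under our regularity conditions, independence makes that model unnecessary even when the error law is unknown. Finitely many constant conditional moments do not.

For vector covariates the answer is incomplete. With a wrong density ratio model, Theorem 1 does not cover non-normal errors when $\mathcal N\ne\{0\}$ and $\beta_0\notin\mathcal N$. This case requires $p\ge2$ and a nonlinear $\mu_1$. We do not know whether $n^{1/2}$-consistency is always attainable there.

Our limits are also pointwise. Estimator (4) selects among equations by thresholding, and we do not claim a uniform normal approximation when the instruments are weak but nonzero. We make no efficiency claim for (4) and have not studied it by simulation. Estimator (3) involves no such selection and is the simpler choice when normal errors are credible.

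## Appendix: Proofs

We abbreviate "asymptotically linear" to AL. The letters $c$ and $C$, when used as bounds, denote positive constants that may change between lines.

### A.1 Proofs of Propositions 1–3

Write $T=U^\top\beta_0$ and $\varphi(s,t)=E_0\chi_{s,t}$. By the exponential moment condition, all the Fourier transforms below are real analytic.

**Proposition 1.** (a) Since $R=T+\epsilon$ and $\epsilon\perp(U,Z)$, both products in the definition of $C_\epsilon$ equal
$$E_0(\epsilon e^{is\epsilon})\,E_0(e^{is\epsilon})\,E_0(e^{isT})\,E_0(e^{isT+it^\top Z}).$$
Hence $C_\epsilon\equiv0$, and linearity gives the claim.

(b) By (a), $\beta_0\in\mathcal N$ means $C_R\equiv0$. Now
$$iC_R(s,t)=\varphi(s,0)\,\partial_s\varphi(s,t)-\varphi(s,t)\,\partial_s\varphi(s,0).$$
This vanishes if $R\perp Z$. Conversely, if it vanishes, then $\varphi(s,t)/\varphi(s,0)$ is constant in $s$ near zero. So $\varphi(s,t)=\varphi(s,0)\varphi(0,t)$ for small $s$, and by analyticity for all $s$.

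(c) Let $\mathcal N_l\supseteq\mathcal N$ be the null space determined by the first $l$ points, with $\mathcal N_0=\mathbb R^p$. If $a\in\mathcal N_l\setminus\mathcal N$, the nonzero analytic function $a^\top C_U$ vanishes only on a null set. Almost every next point therefore lowers the dimension. By Fubini's theorem, $\mathcal N_p=\mathcal N$ for almost every choice of the points. ∎

**Proposition 2.** (a) Put $A=a^\top U$. In the equation $C_A=0$, substitute $\varphi(s,t)=\varphi(s,0)\varphi(0,t)$. For small $s$ we may cancel $\varphi(s,0)$ and $E_0e^{is\epsilon}$, which leaves
$$E_0(Ae^{isT+it^\top Z})=E_0(Ae^{isT})\,\varphi(0,t).$$
Multiplying by $E_0(\epsilon e^{is\epsilon})$ and using $R\perp Z$ gives
$$E_0(A\epsilon\chi_{s,t})=E_0(A\epsilon\chi_{s,0})\,\varphi(0,t)=E_0\{a^\top g(R)\chi_{s,t}\}.$$
This extends to all $s$ by analyticity. Uniqueness of Fourier transforms proves the claim $P_0$-almost surely. It also holds $P_1$-almost surely, because $w>0$.

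(b) Linearity gives $E(U\mid V)=\lambda R+\Lambda Z$ for a vector $\lambda$ and a matrix $\Lambda$. Both $U$ and $R$ are orthogonal to $Z$ in the target, so $\Lambda=0$. Thus $C_U=\lambda C_R$, and Proposition 1(a) yields $(1-\beta_0^\top\lambda)C_R=0$. The factor is nonzero, since
$$(1-\beta_0^\top\lambda)E_0R^2=E_0(\epsilon R)=\sigma^2>0 .$$
Hence $C_R\equiv0$ and $C_U\equiv0$. ∎

**Proposition 3.** By Bayes' formula, the law of $X$ given $(Y,Z)=(y,z)$ is proportional to $\exp(yx^\top\beta_0/\sigma^2)\,\nu_z(dx)$, where
$$\nu_z(dx)=\exp\{-(x^\top\beta_0+z^\top\theta_0)^2/(2\sigma^2)\}\,P_0(dx\mid z).$$
Differentiating its mean in $y$ gives $\operatorname{Cov}(X,X^\top\beta_0\mid y,z)/\sigma^2$. ∎

### A.2 Two lemmas

**Lemma 1.** *Assume (1), (2) and Assumptions 1–2, and suppose that $\bar\omega=w$ or $\bar m_1=\mu_1$. Then $\widehat\delta,\widehat\Gamma,\widehat B,\widehat b,\widehat c,\widehat v$ are AL for $\delta,\Gamma,B,b,c_0=E_0(UR)$ and $v_0=E_0R^2$. Also, $\widehat G$ and $\widehat d$ are AL for their population versions $G$ and $d$, computed with $\bar\omega$ and $\bar m_1$.*

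*Proof.* Let $F(\alpha)$ be a function of one observation that is continuously differentiable in $\alpha$. Suppose it is square-integrable at $\bar\alpha$ and its gradient has an integrable local envelope. If $\widehat\alpha$ is AL for $\bar\alpha$, the mean value theorem and dominated convergence give, in either sample,
$$\widehat EF(\widehat\alpha)=\widehat EF(\bar\alpha)+E\{\nabla F(\bar\alpha)\}(\widehat\alpha-\bar\alpha)+o_p(n^{-1/2}).\tag{6}$$
Assumptions 1–2 supply these conditions for every average involved. Apply (6) and the delta method first to $\widehat\delta,\widehat\Gamma$, and then to the other statistics.

To identify the limits, let $h$ be affine in $X$. The population version of $\widehat Dh$ is
$$E_0h+E_1\big[(\bar\omega-w)\{h(\mu_1,V)-h(\bar m_1,V)\}\big]=E_0h .\qquad ∎$$

Let $w_R(R)=E_1(w\mid R)$. This is the density ratio of $R$, and $0<w_R\le C$.

**Lemma 2.** *Under (1), (2) and Assumption 1:*

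*(a) $g$ is continuously differentiable, and $g$ and $g'$ have polynomial growth;*

*(b) $\max W=O_p(1)$ and $\widehat E_1\{Wg(\widehat R)\}-\widehat E_0g(\widehat R)=o_p(n^{-1/2})$;*

*(c) $\widehat E_1|W-w_R(R)|^4=o_p(1)$.*

*Proof.* (a) The target density of $R$ is $p_R(r)=E_0f(r-T)$. Restricting $T$ to a bounded set and integrating the bound on $(\log f)'$ gives $p_R(r)\ge c\exp\{-C(1+|r|)^C\}$. Since $f$ is bounded,
$$E_0(e^{c\|U\|}\mid R=r)\le C/p_R(r).$$
By Markov's inequality, every conditional moment of $\|U\|$ therefore grows at most polynomially in $r$. The same holds for $\epsilon=r-T$. Differentiating $g(r)=E_0\{U(r-T)f(r-T)\}/p_R(r)$ under the expectation gives the continuous derivative
$$g'(r)=E_0(U\mid R=r)+\operatorname{Cov}_0\{U\epsilon,(\log f)'(\epsilon)\mid R=r\}.$$
Both growth claims follow.

(b) We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of finite VC dimension, with probability tending to one, the empirical measure of $n$ observations satisfies
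$$|\widehat P(S)-P(S)|\le C\big[\{P(S)\log n/n\}^{1/2}+\log n/n\big]$$
simultaneously for all $S$ in the class.

Apply this in both samples to the slabs $\{y-z^\top u\in I\}$, where $u\in\mathbb R^q$ and $I$ is an interval. Each slab $S_j=\{y-z^\top\widehat\delta\in I_j\}$ has $\widehat P_1(S_j)\asymp n^{-2/3}$, and $P_0\le CP_1$. Hence, uniformly in $j$ and for $\nu=0,1$,
$$P_\nu(S_j)=O_p(n^{-2/3}),\qquad \widehat P_\nu(S_j)-P_\nu(S_j)=o_p(n^{-2/3}).\tag{7}$$
This bounds $W$.

The weighted source sample and the target sample give the same mass to each $I_j$. All observed $|\widehat R|$ are at most some $M_n=O_p(\log n)$. The difference in (b) is therefore at most
$$\max_j\widehat P_0(S_j)\int_{-M_n}^{M_n}\|g'(r)\|\,dr=O_p\{n^{-2/3}(\log n)^C\}.$$

(c) In both populations, $Y$ has a conditional density given $Z$. Let $p_{\nu,u}$ be the density of $Y-Z^\top u$ under $P_\nu$. Continuity of translation in $L^1$ and dominated convergence show that $p_{\nu,u}\to p_{\nu,\delta}$ in $L^1$ as $u\to\delta$.

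Fix a compactly supported $C^1$ function $h$ and points $r_j\in I_j$. The oscillations of $h$ over the intervals $I_j$ sum to at most $\int|h'|$. By (7),
$$\begin{aligned}\widehat E_1|W-h(\widehat R)|&\le\sum_j|P_0(S_j)-h(r_j)P_1(S_j)|+o_p(1)\\&\le\|p_{0,\widehat\delta}-hp_{1,\widehat\delta}\|_{L^1}+o_p(1)\\&=E_1|w_R(R)-h(R)|+o_p(1).\end{aligned}$$
The average $\widehat E_1|h(\widehat R)-w_R(R)|$ has the same limit, which can be made arbitrarily small by the choice of $h$. Thus $\widehat E_1|W-w_R(R)|=o_p(1)$. The fourth power follows from the bounds on $W$ and $w_R$. ∎

### A.3 Proof of Theorem 2

We have $c_0=G_0\beta_0$ and $\sigma^2=v_0-c_0^\top\beta_0$. By Lemma 1 and the delta method, the first claim follows once we show that $G-dc_0^\top$ is nonsingular and that
$$(G-dc_0^\top)\beta_0=c_0-v_0d.\tag{8}$$
If $\bar\omega=w$, then $G=G_0$ and $d=0$, so both statements hold.

Suppose instead that $\bar m_1=\mu_1$ and $\epsilon$ is normal. Both functions are continuous in $y$, and $Y$ has a positive conditional density. Their $y$-derivatives therefore also agree almost surely. With $\mu_U=E(U\mid V)$,
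$$G=E_0(\mu_U\mu_U^\top)+E_1(\bar\omega\Sigma),\qquad G_0=E_0(\mu_U\mu_U^\top)+E_0\Sigma .$$
Proposition 3 gives $\sigma^2d=(G_0-G)\beta_0=c_0-G\beta_0$, which implies (8).

For $(a,t)\in\mathbb R^p\times\mathbb R$,
$$a^\top Ga+2ta^\top c_0+t^2v_0=E_0(a^\top\mu_U+tR)^2+E_1(\bar\omega\,a^\top\Sigma a).$$
Since $\bar\omega>0$, this vanishes only if $a^\top U+tR=0$ almost surely. By (2) and Assumption 1, that forces $(a,t)=0$. So $G$ is positive definite and $v_0>c_0^\top G^{-1}c_0$. Consequently
$$\det(G-dc_0^\top)=\det(G)\,(1-c_0^\top G^{-1}d)=\det(G)\,\frac{v_0-c_0^\top G^{-1}c_0}{\sigma^2}>0 .$$

Now let both models be correct and $\epsilon$ normal. By construction, $\widehat D(\widehat UZ^\top)=0$. Moreover, $\widehat d$, $\widehat\Gamma-\Gamma$ and $\widehat D(Z\epsilon)$ are all $O_p(n^{-1/2})$. Hence
$$\begin{aligned}(\widehat G-\widehat d\,\widehat c^\top)(\widetilde\beta-\beta_0)&=\widehat D(U\epsilon)-\sigma^2\widehat d+O_p(n^{-1})\\&=\widehat E_1\{\widehat\omega(U\epsilon-\psi_{\widehat\gamma})\}+\widehat E_0\psi_{\widehat\gamma}+O_p(n^{-1}),\end{aligned}$$
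where
$$\psi_\gamma=(m_1-\Gamma Z)(Y-m_1^\top\beta_0-Z^\top\theta_0)-\sigma^2\partial_ym_1 .$$
Proposition 3 gives $\psi_{\bar\gamma}=\psi$. At fixed $(\eta,\gamma)$, the two averages have total mean $E_1\{(\omega-w)(\psi-\psi_\gamma)\}$, whose gradient vanishes at $(\bar\eta,\bar\gamma)$. Expansion (6) now yields (5). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Step 1: selection of the equations.** Let $\Pi$ be the orthogonal projection onto $\mathcal N=\ker B$. By Lemma 1, exactly $\dim\mathcal N$ eigenvalues of $\widehat B^\top\widehat B$ are $O_p(n^{-1})$, and the others have positive limits. With probability tending to one, $\widehat\Pi$ is therefore the spectral projection for the first group. That projection is a smooth function of $\widehat B$ near $B$, so $\widehat\Pi$ is AL for $\Pi$.

By Proposition 1, $b=0$ exactly when $R\perp Z$. With probability tending to one, the first definition of $\widehat Q$ is thus selected if $R\perp Z$, and the second is selected otherwise.

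Propositions 1–2 and Theorem 2 show that Assumption 3 leaves three cases:

- (A) $\mathcal N=\{0\}$;
- (B) $R\perp Z$;
- (C) $R$ is not independent of $Z$, and $\widetilde\beta$ is AL for $\beta_0$.

When $p=1$, (A) or (B) always holds.

**Step 2: the stratified equation in case (B).** By Lemma 2(c) and the Cauchy–Schwarz inequality,
$$\widehat E_1(Wh)\to E_1\{w_R(R)h\}\quad\text{in probability}\tag{9}$$
for every $h(X,V)$ of polynomial growth. Expanding the fitted residuals gives
$$\widehat Q(\beta_0)=\widehat E_1(WU\epsilon)+\mathcal L(\widehat\Gamma-\Gamma,\widehat\delta-\delta)+o_p(n^{-1/2})$$
for a fixed linear map $\mathcal L$. In particular, $\widehat Q(\beta_0)$ converges in probability to a constant.

Put $\xi=\Pi\{U\epsilon-g(R)\}$. Proposition 2 gives $E(\xi\mid V)=0$. The weights depend only on the values of $V$ in the two samples. Conditionally on these values, $\widehat E_1\{(W-w_R)\xi\}$ has mean zero and expected squared norm
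$$n^{-1}\widehat E_1\{(W-w_R)^2E(\|\xi\|^2\mid V)\}=o_p(n^{-1}),$$
by Lemma 2(c). Hence $\widehat E_1(W\xi)=\widehat E_1(w_R\xi)+o_p(n^{-1/2})$.

Next, expand $g(\widehat R)$ about $R$ in both terms of Lemma 2(b). The remainders are $o_p(n^{-1/2})$, by Lemma 2(a), dominated convergence and $\max W=O_p(1)$. Using (9),
$$\widehat E_1\{Wg(R)\}=\widehat E_0g(R)+\big[E_1\{w_Rg'(R)Z^\top\}-E_0\{g'(R)Z^\top\}\big](\widehat\delta-\delta)+o_p(n^{-1/2}).$$
Since $E_0g(R)=E_0(U\epsilon)=0$, these expansions show that $\Pi\widehat Q(\beta_0)$ is AL for zero. So is
$$\widehat\Pi\widehat Q(\beta_0)=\Pi\widehat Q(\beta_0)+(\widehat\Pi-\Pi)\widehat Q(\beta_0).$$

**Step 3: solving the system.** Write $\widehat Q(\beta)=\widehat Q(\beta_0)-\widehat H(\beta-\beta_0)$. Equation (4) becomes
$$\{(I-\widehat\Pi)\widehat B^\top\widehat B+\widehat\Pi\widehat H\}(\widehat\beta-\beta_0)=(I-\widehat\Pi)\widehat B^\top(\widehat b-\widehat B\beta_0)+\widehat\Pi\widehat Q(\beta_0).$$
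The first term on the right is AL for zero, because $b=B\beta_0$. The second vanishes with probability tending to one in case (A). It is AL for zero in case (B) by Step 2, and in case (C) by hypothesis.

In case (A), the matrix on the left converges to the nonsingular matrix $B^\top B$. In the other cases it converges to $B^\top B+\Pi H$. Here $H=E_1(w_RUU^\top)$ in case (B) and $H=I$ in case (C), and both are positive definite.

Suppose that $(B^\top B+\Pi H)a=0$. The two summands lie in orthogonal subspaces, so $a\in\mathcal N$ and $\Pi Ha=0$. Then $a^\top Ha=0$, and so $a=0$. The limit matrix is therefore nonsingular, and $\widehat\beta$ is AL for $\beta_0$. The claim for $\widehat\theta$ follows by the delta method. ∎

**Corollary 1.** Cases (A) and (B) use the nuisance fits only through the asymptotic linearity of $\widehat\Gamma$ and $\widehat B$. Let $h(V)$ have polynomial growth, and put $e=\widehat m_1-\mu_1$. Then $\widehat D(Xh)$ differs from its version with the true nuisance functions by
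$$\widehat E_1\{(\widehat\omega-w)(X-\mu_1)h\}+\{\widehat E_0(eh)-\widehat E_1(weh)\}-\widehat E_1\{(\widehat\omega-w)eh\}.$$
Given the fits, the first two terms have mean zero and variance $o_p(n^{-1})$. The third is $o_p(n^{-1/2})$ by the Hölder and Markov inequalities. Thus $\widehat D(Xh)$ is AL for $E_0(Xh)$, which covers $\widehat\Gamma$.

For $\widehat B$, expand in $(\widehat\delta,\widehat\Gamma)$. The averages of the first derivatives converge by the same argument. The second derivatives have polynomial envelopes, multiplied by nuisance terms whose relevant averages are $O_p(1)$, so the remainder is $O_p(n^{-1})$. ∎

### A.5 Proof of Theorem 3

We first construct laws with different slopes and the same $\mu_1$. We then hide the difference by oscillations in $z$. The use of random oscillations follows Ritov and Bickel (1990) and Robins and Ritov (1997). Here they must also preserve $\mu_1$ and the conditional error moments.

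**Step 1: a curve of target laws.** Let $\phi$ be the standard normal density. Restrict it to $[-M,M]$, and add on $[-1,1]$ the polynomial of degree at most $k+1$ that makes the moments of orders $0,\dots,k+1$ equal those of $N(0,\tau)$. Call the result $h_\tau$, and put $h=h_1$. For a large fixed $M\ge3$ and $\tau$ near $1$, this is a density bounded away from zero on $[-M,M]$, and it is smooth in $\tau$.

Let $(X^*,Y^*)$ be centred normal, with variances $\tau$ and $1$ and a small fixed covariance $\kappa>0$. Let $H_j$ be the orthonormal Hermite polynomials, with $H_0=1$ and $H_1(y)=y$. For $0\le j\le k$, define
$$A_j^\tau(x)=h_\tau(x)\,E\{H_j(Y^*)\mid X^*=x\}-1(j=0)\,h(x).$$
The conditional expectation is a polynomial of degree at most $j$. Moment matching therefore gives
$$\int A_j^\tau\,dx=0,\qquad \int xA_j^\tau\,dx=\kappa\,1(j=1).\tag{10}$$
Uniformly in $x$, the function $A_j^\tau$ is Lipschitz in $\tau$ and is $O(\kappa+|\tau-1|)$.

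Choose smooth functions $e_j$ supported in $[0,1]$ and $\tilde e_j$ supported in $[2,3]$ such that
$$\int H_ie_j=\int H_i\tilde e_j=1(i=j),\qquad 0\le i,j\le k .$$
Suitable polynomials multiplied by a bump function have this property. Define
$$q_\tau(x,y)=h(x)\phi(y)+\sum_{j=0}^kA_j^\tau(x)e_j(y).$$
For small $\kappa$ and $|\tau-1|$, this is a positive density on $[-M,M]\times\mathbb R$. By (10), its $Y$-marginal is $\phi$ and $E(X\mid Y=y)=\kappa e_1(y)/\phi(y)$. Neither depends on $\tau$.

Integrating against $H_j(y)$ shows that the $X$-marginal is $h_\tau$. It also shows that the first $k$ moments of $Y$ given $X$ are those of $Y^*$ given $X^*$. So the slope is $\kappa/\tau$, and the first $k$ conditional error moments are those of $N(0,1-\kappa^2/\tau)$.

**Step 2: the class.** Let $Z=(1,Z_1)$, and write $z\in[0,1]$ for the value of $Z_1$. Take integers $J_m$ such that $2J_m$ divides $J_{m+1}$. At level $m$, split $[0,1]$ into $J_m$ equal cells and attach a sign to each. Let $\zeta_m(z)$ equal that sign on the left half of the cell and its negative on the right half.

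Take bits $\iota_m\in\{0,1\}$ and a small constant $\alpha>0$, and put
$$\alpha_m=\alpha2^{-m},\qquad \tau_m=1+\sum_{l\le m}\iota_l\alpha_l^2,\qquad \Delta_m(x,y)=\sum_{j=0}^k(A_j^{\tau_{m-1}}-A_j^{\tau_m})(x)\,(e_j-\tilde e_j)(y).$$
Choose a smooth $u:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,3]$. Then
$$\int\Delta_m\,dx=\int x\Delta_m\,dx=0,\qquad \int y^j\Delta_m\,dy=0\quad(0\le j\le k),\tag{11}$$
and
$$u\Delta_m=q_{\tau_{m-1}}-q_{\tau_m}.\tag{12}$$
Both $\Delta_m$ and $\partial_y\Delta_m$ are uniformly $O(\alpha_m^2)$. Define
$$p_0^{(m)}=q_{\tau_m}+\sum_{l\le m}\alpha_l^{-1}\zeta_l(z)\Delta_l,\qquad p_1^{(m)}=p_0^{(m)}\prod_{l\le m}\{1+\alpha_l\zeta_l(z)u(y)\}.$$
These converge uniformly to limits $p_0$ and $p_1$. Choose $\kappa$ and $\alpha$ so small that $\tau_\infty\le2$, and that $p_0^{(m)}/(h\phi)$ and the product both lie in $[1/2,2]$ for all $m$.

The product integrates to one over $z$. Indeed, $\zeta_l$ has mean zero on each cell of level $l$, and the earlier factors are constant on that cell. Together with (11), this shows that all these functions are probability densities.

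The class consists of all pairs $(p_0,p_1)$ obtained in this way. Property (a) holds because $p_1/p_0$ depends only on $(y,z)$, the covariates are bounded and nondegenerate, and $Y$ has normal tails. Properties (b) and (c) follow from Step 1 and (11), with $\beta_0=\kappa/\tau_\infty$. Property (d) holds because $p_0/(h\phi)$ lies in $[1/2,2]$ and has a continuous, uniformly bounded $y$-derivative.

**Step 3: indistinguishability.** Choose increasing sample sizes $n_m$ with $a_{n_m}<\kappa\alpha_m^2/8$, and then choose $J_m\ge mn_m^2$. Give all bits and signs independent uniform priors.

At any point $(x,y,z)$, averaging $p_1^{(l)}$ over the signs of level $l$ gives $p_1^{(l-1)}$. To see this, note that the terms linear in $\zeta_l$ vanish. The term in $\zeta_l^2$ contributes $u\Delta_l$, which by (12) replaces $q_{\tau_l}$ by $q_{\tau_{l-1}}$. Iterating and passing to the limit, the average of $p_1$ over all signs of levels at least $m$ is $p_1^{(m-1)}$.

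Let $\mathcal E_m$ be the event that the $n_m$ source values of $Z_1$ lie in different cells of level $m$. On this event, different observations involve independent signs at every level from $m$ onwards. Averaged over these signs, the source likelihood on $\mathcal E_m$ is therefore
$$\prod_{i=1}^{n_m}p_1^{(m-1)}(x_i,y_i,z_i),$$
which does not depend on $\iota_m$. Under this product law, $Z_1$ has density at most $2$, so
$$\Pr(\mathcal E_m^c)\le n_m^2/J_m\le1/m .$$
The target sample has the same law throughout the class.

Changing $\iota_m$ alone moves $\beta_0$ by at least $\kappa\alpha_m^2/4>2a_{n_m}$. No estimate is within $a_{n_m}$ of both values. Consequently, the prior mean of
$$\Pr(|\beta^*_{n_m}-\beta_0|>a_{n_m})$$
is at least $(1-1/m)/2$. By the reverse Fatou lemma, the prior mean of the upper limit of these probabilities is at least $1/2$. Some fixed choice of bits and signs therefore satisfies (e).

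**Step 4: a linear first moment.** Replace $\phi(y)$ by $h(y)$ in $q_\tau$, and add the term
$$\kappa\,xh(x)\{yh(y)-e_1(y)\}.$$
This term is $O(\kappa)$ and does not depend on $\tau$. It integrates to zero over $x$ and is orthogonal to polynomials in $y$ of degree at most $k$. It changes the first conditional moment to $\mu_1=\kappa y$. Steps 2 and 3 then apply on $[-M,M]^2$, with $h(y)$ in place of $\phi(y)$, and give every property except (d). ∎
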